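# Tridiagonal random matrices with roots of unity: the shape of the spectrum for large q

Claude

*Autonomous unpublished manuscript*

**Abstract**

The eigenvalues of the "q-roots of unity" model lie in a regular polygon with 2q sides. We find which part of the polygon they fill, with an error $o(q^{-2})$ as $q\to\infty$. To this accuracy, the closure of the set of all eigenvalues and the spectrum of the infinite matrix are both a disk of radius $2-\pi^2/(3q^2)$, carrying a thorn of height $\pi^2/(3q^2b^2)$ at the angle $\pi a/(qb)$ for every reduced fraction $a/b$. All thorns have the same limiting profile, which we obtain explicitly.

## 1 Introduction

The spectrum of a non-Hermitian random tridiagonal matrix may cover a two-dimensional region, whose shape is rarely known. Standard examples are the hopping models of Feinberg and Zee [1], which can be written as

$$u_{j-1}+x_j\,u_{j+1}=E\,u_j . \tag{1.1}$$

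The $x_j$ are independent random signs in the "sign model" and random phases in the "clock model". The eigenvalue density of the clock model, on the disk $|E|\le2$, was studied by Derrida, Jacobsen and Zeitak [2]. Numerical pictures of the sign model show a much more intricate set [3].

Cicuta, Contedini and Molinari [4] interpolated between the two by taking the $x_j$ uniform on the $q$-th roots of unity. They considered the set $\sigma(q,N)$ of all eigenvalues of all open chains with $N$ sites, and proved that it lies in the polygon with corners $2e^{ik\pi/q}$. We write $\sigma(q)$ for the closure of $\bigcup_N\sigma(q,N)$, and $\Sigma(q)$ for the union of the spectra on $\ell^2(\mathbb Z)$ of all infinite chains. The set $\Sigma(q)$ is almost surely the spectrum of the infinite random matrix, so it is closed ([5]; [6], Corollary 4).

Later work concentrated on $q=2$. Chandler-Wilde, Chonchaiya and Lindner showed that $\Sigma(2)$ contains the unit disk [7] and contains $\sigma(2)$ [8]. By results of Chandler-Wilde and Davies [9] and Hagger [10], the unit disk lies in $\sigma(2)$. Chandler-Wilde and Hagger [11] raised its radius to $1.1$. These inner bounds pass to every even $q$. From the outside, Hagger [6] improved on the square for $q=2$. His formula for the numerical range also shows that the polygon is the convex hull of $\Sigma(q)$ for every $q$.

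Here we ask how much of the polygon is filled when $q$ is large. We know of no earlier work on this question. The polygon differs from the disk $|E|\le 2$ in a layer of thickness of order $q^{-2}$, so we use real coordinates $s,\lambda$ adapted to this layer:

$$E=2\exp\Big(\frac{ihs}{2}-\frac{h^2\lambda}{2}\Big),\qquad h=\frac{2\pi}{q}. \tag{1.2}$$

The corners are at integer $s$ and $\lambda=0$. For $0\le s\le1$ the side of the polygon tends to the parabola $\lambda=s(1-s)/4$.

For real $t\ne0$ let $L(t)$ be the unique real root $\ell$ of

$$\int_{-1/2}^{1/2}\frac{\ell-y^2}{(\ell-y^2)^2+t^2}\,dy=0, \tag{1.3}$$

and let $L(0)=0$. The function $L$ is even, has a cusp $L(t)\sim(\pi|t|/8)^{2/3}$ at the origin, and increases to $1/12$ as $|t|\to\infty$. Put

$$d_q(s)=\inf_{a/b}\Big\{v_b+\frac1{b^2}\,L\Big(\frac{b^2}{h}\Big(s-\frac ab\Big)\Big)\Big\},\qquad v_b=\frac1{12}\Big(1-\frac1{b^2}\Big), \tag{1.4}$$

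where $a/b$ runs over the reduced fractions with $b\ge1$. Our main result is that $\lambda=d_q(s)$ is asymptotically the edge of the spectrum, and that no holes occur behind it.

**Theorem.** *For every $\varepsilon>0$ there is $q_0$ such that, for all $q\ge q_0$ and all $E\neq0$,*

$$\lambda\ge d_q(s)+\varepsilon\ \Rightarrow\ E\in\sigma(q),\qquad\quad \lambda\le d_q(s)-\varepsilon\ \Rightarrow\ E\notin\Sigma(q). \tag{1.5}$$

Since $\sigma(q)\subset\Sigma(q)$, this describes both sets. Each fraction $a/b$ contributes a thorn, which is asymptotically a copy of the region $\ell\ge L(t)$ scaled by $(h/b)^2$.

**Corollary.** *The following hold for both $\sigma(q)$ and $\Sigma(q)$ as $q\to\infty$.*

i) *The largest disk centered at the origin and contained in the set has radius $2-\dfrac{\pi^2}{3q^2}+o(q^{-2})$.*

ii) *The area is $4\pi-\dfrac{4\pi^3}{3q^2}+o(q^{-2})$.*

iii) *In the square $0\le s,\lambda\le1$ the set converges, in the Hausdorff metric, to $\{\lambda\ge(1-T(s)^2)/12\}$. Here $T$ is Thomae's function: $T(a/b)=1/b$, and $T=0$ at the irrationals.*

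The polygon has area $4\pi-2\pi^3/(3q^2)+O(q^{-4})$. The spectrum therefore misses asymptotically twice as much of the disk $|E|\le2$ as the polygon does.

The constants have a simple origin. Near the edge, the phase of the Riccati variable of (1.1), in units of $h$, advances by nearly $s$ at each site. The choice of $x_j$ changes it only by an integer. The threshold for $\lambda$ is the least attainable mean square of this phase. This is $1/12$ for an irrational rotation and $v_b$ for a rotation of period $b$.

In Sect. 2 we give one criterion that excludes a point from $\Sigma(q)$ and one that places it in $\sigma(q)$. The first is a form of the invariant cone criterion for uniform hyperbolicity (see [12]). The second adapts Sullivan's idea that a stable holomorphic family of non-discrete Möbius groups is rigid [13]. In Sect. 3 we study the Riccati flow that produces $L$, and in Sect. 4 we prove the Theorem. The proof gives no explicit value of $q_0$, and our results concern sets, not the density of eigenvalues on them.

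## 2 The q-roots of unity model and its continued fractions

As in [4], $M(x,y)$ is the tridiagonal matrix with zero diagonal, upper diagonal $x$ and lower diagonal $y$. The matrix $M(x,1)$ of (1.1) is conjugate, by a diagonal unitary matrix, to $M(z,z)$ for any choice of square roots $z_j^2=x_j$. Multiplying all $z_j$ by $e^{i\pi/q}$ shows that $\sigma(q)$ and $\Sigma(q)$ are invariant under $s\to s+1$. We put $w=e^{ih}$.

**Proposition 1:** *For every $q\ge2$ we have $\sigma(q)\subset\Sigma(q)$. The set $\Sigma(q)$ lies in the polygon, and meets its boundary exactly at the corners and at the midpoints of the sides.*

Proof. For the inclusion we use reflection, as in [8]. Given an eigenvector $u$ of a finite matrix $M(z,z)$, put $u_0=u_{N+1}=0$ and $z_0=z_N=1$. Extend $u$ oddly and $z$ evenly about the sites $0$ and $N+1$. This gives a periodic solution on an infinite chain, and its truncations are approximate eigenvectors.

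Next let $\alpha=\pi/(2q)$. Choose the signs of the $z_j$ so that $e^{-i\alpha}z_j=e^{i\theta_j}$ with $|\theta_j|\le\pi/2$. Each $\theta_j$ is an odd multiple of $\alpha$. Then $e^{-i\alpha}M(z,z)=H+iK$, where $H=M(\cos\theta,\cos\theta)$ and $K=M(\sin\theta,\sin\theta)$, and

$$\langle(2\cos\alpha-H)u,u\rangle=\sum_j\Big[\cos\theta_j\,|u_{j+1}-u_j|^2+(\cos\alpha-\cos\theta_j)\big(|u_j|^2+|u_{j+1}|^2\big)\Big]. \tag{2.1}$$

All terms are non-negative. Together with the rotational symmetry, this gives the polygon.

Suppose that $e^{i\alpha}(2\cos\alpha+iy)$, with $y$ real, is in the spectrum. As a boundary point of the spectrum, it has a sequence of approximate unit eigenvectors $u$. Along this sequence (2.1) tends to zero, so $(2\cos\alpha-H)u\to0$ and $(K-y)u\to0$. Moreover $\sum|u_{j+1}-u_j|^2\to0$, and the mass of $u$ concentrates on sites with $|\theta_{j-1}|=|\theta_j|=\alpha$. Hence
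$$\sum_j(\sin\theta_{j-1}+\sin\theta_j-y)^2|u_j|^2\to0,$$
which forces $y=\pm2\sin\alpha$ or $y=0$. These values give the two corners and the midpoint. They are attained, with the bounded solution $u_j=1$, by $\theta_j\equiv\pm\alpha$ and by $\theta_j=(-1)^j\alpha$. •

For $q=2$ the last statement already follows from the bound in [6].

Fix $E\ne0$. For each $q$-th root of unity $x$ define the Möbius maps

$$f_x(g)=\frac{x}{E-g},\qquad F_x(g)=f_1(xg). \tag{2.2}$$

Let $G$ be the closure, in the Riemann sphere, of the set of all continued fractions

$$g_n=f_{x_n}\circ\dots\circ f_{x_1}(0)=x_n\frac{D_{n-1}}{D_n},\qquad g_0=0. \tag{2.3}$$

Here $D_n$ is the characteristic polynomial of the first $n$ sites, and consecutive $D_n$ have no common zero. Both $G$ and its interior are mapped into themselves by $g\to xg$, by $f_x$ and by $F_x$.

For a finite matrix $M=M(x,1)$, expansion along row $j$ gives

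$$\det(E-M)=D_{j-1}\,\tilde D\,(E-g_{j-1}-\tilde g). \tag{2.4}$$

Here $\tilde D$ and $\tilde g$ belong to the part of the chain to the right of $j$, read from the right end. Every pair of continued fractions occurs in this way. When the $D_n$, $\tilde D$ and (2.4) are non-zero, solving for column $j$ of the inverse gives, for $i\le j$,

$$|(E-M)^{-1}_{ij}|=|(E-M)^{-1}_{ji}|=\frac{|g_i\,g_{i+1}\cdots g_{j-1}|}{|E-g_{j-1}-\tilde g|}. \tag{2.5}$$

**Proposition 2:** *Let $G$ lie in a bounded domain $\mathcal D$. Suppose that, for some $m$, every composition of $m$ maps $f_x$ sends $\mathcal D$ into a compact subset of $\mathcal D$. If also $g+\tilde g\ne E$ for all $g,\tilde g\in G$, then $E\notin\Sigma(q)$.*

Proof. By the Schwarz–Pick lemma, the $m$-fold compositions contract the Poincaré metric of $\mathcal D$ by a fixed factor. On the compact set $G$ this metric is comparable to the Euclidean one. Since $|f_x'(g)|=|f_x(g)|^2$, the chain rule gives $|g_i\cdots g_{j-1}|\le C\kappa^{j-i}$ with $\kappa<1$, uniformly over all chains.

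No $D_n$ vanishes, because $G$ is bounded. The denominator in (2.5) is bounded below, by compactness. So the inverses $(E-M)^{-1}$ of all finite chains are uniformly bounded in norm. For an infinite chain, $E-M$ and its adjoint are then bounded below on finitely supported vectors, so $E-M$ is invertible. •

We call an annulus $\mathcal A=\{r_1\le|g|\le r_2\}$, with $1<r_1<r_2<\infty$, a **trap** if for each $g\in\mathcal A$ there is an $x$ with $F_x(g)\in\mathcal A$.

**Proposition 3:** *Let $\mathcal A$ be a trap. Then $1/\mathcal A\subset G$. If $q\ge7$ and the interior of $G$ meets $\mathcal A$, then $E\in\sigma(q)$.*

Proof. Let $g\in\mathcal A$. There are compositions $\Phi_n$ of $n$ maps $F_x$ with $\Phi_n(g)\in\mathcal A$ and $|\Phi_n'(g)|\ge r_1^{2n}$. In the chordal metric, a Möbius map with spherical derivative $\Phi^\#$ satisfies
$$\operatorname{dist}(\Phi u,\Phi v)^2=\Phi^\#(u)\,\Phi^\#(v)\operatorname{dist}(u,v)^2 .$$
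Taking $v=g$ shows that $\Phi_n^\#\to0$ uniformly outside any neighbourhood $O$ of $g$. The complement of $\Phi_n(O)$ therefore has diameter tending to zero. So of any two distinct points, at least one lies in $\Phi_n(O)$ when $n$ is large.

The closed set $1/G$ contains $\infty$ and $E$. It is invariant under the inverse maps, since $F_x^{-1}(1/u)=1/f_x(u)$. It therefore meets every $O$, and $g\in1/G$. This proves the first claim.

If $g$ is also interior to $G$, take $O\subset G$. Then $G$ omits at most one point, and being closed it is the whole sphere.

It remains to show that if $G$ is the whole sphere at $E_0\neq0$, then $E_0\in\sigma(q)$. Suppose instead that a disk $U$ around $E_0$ contains no eigenvalue. Note that $0\notin U$, because $0\in\sigma(q,1)$. By (2.3) and (2.4), the functions $g_n(E)/E$ with $n\ge1$ omit $0,1,\infty$ on $U$. By Montel's theorem the continued fractions form a normal family on $U$. Let $\mathcal G$ be its closure.

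For each $p\in\mathbb C$ there are holomorphic $\gamma,\tilde\gamma\in\mathcal G$ with $\gamma(E_0)=p$ and $\tilde\gamma(E_0)=E_0-p$. The function $E-\gamma-\tilde\gamma$ vanishes at $E_0$, and by (2.4) it is a limit of functions without zeros. By Hurwitz's theorem it vanishes identically. Hence $\gamma=\gamma_p$ is determined by $p$, and by compactness it depends continuously on $p$. Uniqueness also gives

$$\gamma_0=0,\qquad \gamma_{xp}=x\gamma_p,\qquad \gamma_{E_0-p}=E-\gamma_p,\qquad \gamma_{1/E_0}=1/E. \tag{2.6}$$

Consider the set of $p$ for which $\gamma_p(E)=pE/E_0$ on $U$. It is closed, contains $0$, and is invariant under $p\to xp$ and $p\to E_0-p$. These maps generate the translations by $E_0(1-x)$, so the set contains $E_0(1-w)\mathbb Z[w]$. For $q\ge7$ we have $|1-w|<1$, so this group contains the arbitrarily fine lattices $E_0(1-w)^n(\mathbb Z+w\mathbb Z)$. The set is therefore all of $\mathbb C$. Taking $p=1/E_0$ gives $E^2=E_0^2$ throughout $U$, which is absurd. •

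Away from the edge it is enough to follow the modulus of $g$, as was done for the clock model in [2].

**Proposition 4:** *For $q\ge51$ the set $\sigma(q)$ contains the disk $|E|\le2-2h^2$.*

Proof. Here $h\le1/8$. Since $\sigma(q)$ is closed, we may assume $0<r=|E|<2-2h^2$. Put $\rho_0=1-r/4$ and $\rho_1=1-r/8$. Let $\rho=1/|g|$ lie in $[\rho_0,1/\rho_0]$, and consider the $q$ values $\rho'=1/|F_x(g)|=|E-xg|$.

We have $\rho\ge1/2$ and $1/\rho-\rho\le3r/4$. Some $xg$ makes an angle at most $h/2$ with $E$, so the smallest value satisfies $\rho'^2\le(r-1/\rho)^2+rh^2/2$. Therefore

$$\rho^2-\min_x\rho'^2\ \ge\ \Big(\rho+\frac1\rho-r\Big)\Big(\rho-\frac1\rho+r\Big)-\frac{rh^2}2\ \ge\ \frac r4\,(2-r-2h^2)>0. \tag{2.7}$$

The largest value is at least $\rho_0+r\cos(h/2)>1$. The values for consecutive roots $x$ differ by at most $rh\le\rho_1-\rho_0$. So whenever the smallest value is at most $\rho_1$, some value lies in $[\rho_0,\rho_1]$.

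It follows that $\mathcal A=\{\rho_0\le1/|g|\le\rho_1\}$ is a trap. By (2.7), every $g$ with $\rho\in[\rho_0,1/\rho_0]$ can be sent into $\mathcal A$ in finitely many steps. This applies to the interior points of $1/\mathcal A\subset G$, and Proposition 3 concludes the proof. •

## 3 The Riccati flow and the profile of a thorn

In this section $\Lambda=\ell-it$, and $\|y\|$ is the distance from $y$ to the nearest integer.

**Proposition 5:** *For $t\ne0$, eq. (1.3) has exactly one real root, and $0<L(t)<1/12$. The function $L$ is even, continuous and increasing in $|t|$. It tends to $1/12$ at infinity, and $L(t)\sim(\pi|t|/8)^{2/3}$ as $t\to0$.*

Proof. Let $t>0$. The integral in (1.3) is $\operatorname{Re}J$, where
$$J(\Lambda)=\int_{-1/2}^{1/2}\frac{dy}{\Lambda-y^2}.$$
It is negative for $\ell\le0$ and positive for $\ell\ge1/4$. Integrating the $y$-derivative of $y/(\Lambda-y^2)$ gives $2\Lambda J'+J=1/(\frac14-\Lambda)$. At a root we have $J=iP$ with $P>0$, and so

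$$2\operatorname{Re}J'=\frac{\ell(\frac14-\ell)+t^2}{|\Lambda(\frac14-\Lambda)|^2}+\frac{Pt}{|\Lambda|^2}>0 .$$

The root is therefore unique and depends continuously on $t$.

For $0<\ell<1/4$ and $y$ uniform on $[-\frac12,\frac12]$, the variable $v=\ell-y^2$ has mean $\ell-1/12$. Its density is $n(v)=(\ell-v)^{-1/2}$ on $(\ell-\frac14,\ell)$ and zero elsewhere. Hence

$$(\ell^2+t^2)\operatorname{Re}J+\frac1{12}-\ell=\int_0^\infty v\,\big[n(v)-n(-v)\big]\,\frac{\ell^2-v^2}{v^2+t^2}\,dv. \tag{3.1}$$

The bracket is positive for $0<v<\ell$ and non-positive for $v>\ell$. So the right side is positive and strictly decreasing in $t$, and it tends to zero as $t\to\infty$, uniformly in $\ell$. Thus $L<1/12$ and $L\to1/12$. Also $L$ is injective on $t>0$, hence increasing.

As $\Lambda$ tends to a real point $\ell\in(0,\frac14)$, $\operatorname{Re}J$ tends to $\ell^{-1/2}\log\frac{1+2\sqrt\ell}{1-2\sqrt\ell}>0$. Hence $L(0+)=0$.

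Finally, extending the integral to the real line gives $J=-\pi/\sqrt{-\Lambda}+4+O(\Lambda)$ for small $\Lambda$. Along the roots, $\operatorname{Re}(-\Lambda)^{-1/2}\to4/\pi$. This forces first $t/\ell\to0$, and then $t/(2\ell^{3/2})\to4/\pi$. •

We now consider the flow

$$\dot Z=V(Z)=-(Z^2+\Lambda),\qquad\text{that is}\qquad \dot X=Y^2-X^2-\ell,\quad \dot Y=t-2XY, \tag{3.2}$$

where $Z=X+iY$. The next proposition provides a curve which will act as a barrier when $\ell<L(t)$.

**Proposition 6:** *If $t>0$ and $\ell=L(t)$, a finite trajectory of (3.2) runs from $-i/2$ through $0$ to $i/2$. For every real $t$ there is an odd $C^1$ function $\varphi(Y)$ of period one such that*

$$\|Y+\varphi\varphi'\|^2-\varphi^2(1+\varphi'^2)-t\varphi'\ \ge\ L(t)\qquad\text{for all }Y. \tag{3.3}$$

Proof. For $t=0$ take $\varphi=0$. The change $(t,\varphi)\to(-t,-\varphi)$ preserves (3.3), so let $t>0$ and $\ell=L(t)$.

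In the quadrant $X\le0\le Y$ we have $\operatorname{Im}V\ge t$. There the function $\Theta(Z)=\operatorname{Im}\int_0^Z dZ/V$ is constant on trajectories and strictly decreasing in $X$. On the imaginary axis,
$$\Theta(iY)=\int_0^Y\frac{y^2-\ell}{(y^2-\ell)^2+t^2}\,dy .$$
This vanishes at $Y=1/2$, by (1.3). It is negative for $0<Y<1/2$, since the integrand changes sign once.

The trajectory from $0$ enters the open quadrant, has $\dot Y\ge t$, and cannot meet the imaginary axis while $Y<1/2$. It does not escape to infinity before $Y=1/2$: the inequality $\dot Y\ge2|X|Y$ bounds the time integral of $|X|$, and $|\dot X|\le X^2+1$ then bounds $X$. So it reaches $Y=1/2$, where $\Theta=0$ forces $X=0$. Since $V$ is even, the backward trajectory is its negative.

The whole arc is a graph $X=\varphi(Y)$, with $\varphi$ odd and $\varphi(\pm\frac12)=0$. Its periodic extension is $C^1$. For $|Y|\le1/2$, the equation $\dot X=\varphi'\dot Y$ reads
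$$(Y+\varphi\varphi')^2-\varphi^2(1+\varphi'^2)-t\varphi'=\ell .$$
It remains to show that $0\le Y+\varphi\varphi'\le1/2$ for $0<Y<1/2$. The lower bound follows from $(Y+\varphi\varphi')\dot Y=tY-X(|Z|^2+\ell)$.

For the upper bound put $B=|Z-i/2|^2+\ell-1/4$ and
$$S=-\tfrac12\dot B=(\tfrac12-Y)\dot Y-X\dot X=t(\tfrac12-Y)+XB .$$
We need $S\ge0$, and $S=t/2$ at the origin. At a zero of $S$ with $0<Y<1/2$, the last two expressions give $\dot X<0$ and $B>0$. Hence $\dot S=-t\dot Y+\dot XB<0$ at every such zero. After a first zero $S$ would therefore stay negative, and $|Z-i/2|$ would increase. This is impossible, because the trajectory ends at $i/2$. •

When $\ell>L(t)$ there is no barrier.

**Proposition 7:** *Let $\ell>L(t)$. Let $\mathcal Z\subset\mathbb C$ be closed, and invariant under $Z\to Z\pm i$ and under the forward flow (3.2) for as long as it stays finite. If $\mathcal Z$ contains a neighbourhood of a positive real number, it contains all negative real numbers.*

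Proof. For $t=0$ follow the flow along the real axis. By complex conjugation we may otherwise assume $t>0$. We show that then $\mathcal Z=\mathbb C$.

Translate by $in$, follow the flow for a time $u/n^2$, and translate back. As $n\to\infty$ this map tends to $Z\to Z+u$. So $\mathcal Z$ is invariant under translations to the right. Alternating short translations with short pieces of the flow, we find that $\mathcal Z$ is also invariant under the *critical* flow, in which $\ell$ is replaced by $L(t)$.

Let $\Gamma$ be the critical trajectory of Proposition 6. Let $\Pi$ be the Möbius map obtained by following the critical flow for the duration of $\Gamma$ and then subtracting $i$. It fixes $-i/2$, and its derivative there is one, because the vector field has the same value at $\pm i/2$. It is not the identity, because the flow has finite fixed points. So $\Pi$ is parabolic, and $\Pi^n(Z)\to-i/2$ as $n\to\pm\infty$, for every $Z$.

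Call $Z$ regular if none of the pieces of trajectory used in forming the points $\Pi^n(Z)$, $n\in\mathbb Z$, passes through $\infty$. The other points lie on countably many analytic arcs, so regular points are dense. Starting from a regular point of $\mathcal Z$ we obtain $-i/2\in\mathcal Z$, and then $\Gamma\subset\mathcal Z$.

At the origin $\Gamma$ has tangent $-L(t)+it$. The vectors $1$ and $-\ell+it$ are transverse to it and point to opposite sides. So the right translations and the original flow, applied to $\Gamma$, fill a neighbourhood of $0$. The critical flow carries this to a neighbourhood of $i/2$, and hence $-i/2$ is interior to $\mathcal Z$. Every regular $Z$ now has $\Pi^{-n}(Z)\in\mathcal Z$ for large $n$, and so $Z\in\mathcal Z$. •

## 4 The edge of the spectrum for large q

We consider a sequence of values $q\to\infty$, with points $E$ depending on $q$, such that $0\le s\le1$ and $0\le\lambda\le3$. After passing to a subsequence, $\lambda\to\lambda_*$ and one of two cases occurs.

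* **Case A.** For every integer $b\ge1$, $\|bs\|/h\to\infty$. We put $d=1/12$.
* **Case B.** $s=a/b+h\mu+o(h)$, with a fixed reduced fraction $a/b$ and a fixed real $\mu$. We put $t=b^2\mu$ and $d=v_b+L(t)/b^2$.

In both cases $d_q(s)\to d$. Indeed, the terms of (1.4) with denominator $b$ lie between $v_b$ and $1/12$. Those with bounded denominators tend uniformly to $1/12$, except for the resonant term in case B.

In case A we choose integers $m=m(q)$ such that $hm\to0$ and $m\|bs\|\to\infty$ for every $b$. By Weyl's criterion, uniformly in $Y$,

$$\frac1m\sum_{j=0}^{m-1}\|Y+js\|^2\to\frac1{12}. \tag{4.1}$$

In case B we put $m=b$ and $y_0=-(b-1)/(2b)$. Let $y_j\in(-\frac12,\frac12)$ be congruent to $y_0+ja/b$ modulo one. Over a period the $y_j$ have mean zero and mean square $v_b$. Consequently

$$\frac1b\sum_{j=0}^{b-1}\|Y+ja/b\|^2=v_b+\frac{\|b(Y-y_0)\|^2}{b^2}. \tag{4.2}$$

This is immediate for $|Y-y_0|\le1/(2b)$, and both sides have period $1/b$.

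We now write $g=\frac E2e^{-h\eta}$, where $\eta=X+iY$ and $Y$ is defined modulo $q$. Multiplying $g$ by a root of unity shifts $Y$ by an integer. The point $1/g$ has coordinate

$$-\eta+is-h\lambda . \tag{4.3}$$

For $x=w^k$ the map $f_x$ becomes

$$\eta'=\psi(\eta)+i(s-k)-h\lambda,\qquad \psi(\eta)=\frac1h\log\big(2-e^{-h\eta}\big). \tag{4.4}$$

For $|h\eta|\le1/2$ this has the expansion

$$\eta'=\eta+i(s-k)-h(\eta^2+\lambda)+O(h^2|\eta|^3). \tag{4.5}$$

**Proposition 8:** *If $\lambda_*>d$, then $E\in\sigma(q)$ for all large $q$ in the sequence.*

Proof. For bounded $\eta$, eq. (4.5) gives

$$X'-X=h(Y^2-X^2-\lambda)+O(h^2),\qquad Y'=Y+s-k+O(h). \tag{4.6}$$

If $-2\le X\le-1$, rotate $g$ so that $|Y|\le1/2$; then $f_1$ decreases $X$. If $-3\le X\le-2$, rotate it so that $4\le Y\le5$; then $f_1$ increases $X$. The changes are $O(h)$, and $|g|=e^{-hX-h^2\lambda/2}>1$ in this range. So $-3\le X\le-1$ is a trap.

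Let $\Omega_q$ be the set of $\eta$ for which $g$ is interior to $G$. It is invariant under the maps (4.4). By Proposition 3 and (4.3), it contains the strip $1<X<2$. By Proposition 3 again, it suffices to show that $\Omega_q$ meets the trap.

*Case A.* Start at $\eta=3/2$, and choose $k$ at each step so that $|Y|\le1/2$. Consider a block of $m$ steps starting with $|X_0|\le2$. Since $hm\to0$, we have $X_j=X_0+o(1)$, and $Y_j=Y_0+js+o(1)$ modulo one. By (4.1) and (4.6),
$$X_m-X_0=hm\big(\tfrac1{12}-X_0^2-\lambda_*+o(1)\big)\le-chm$$
for some $c>0$. Each step changes $X$ by $O(h)$, so the orbit enters the trap.

*Case B.* Let $\mathcal Z$ be the set of $Z$ such that the distance from $iy_0+Z/b$ to $\Omega_q$ tends to zero. It is closed and contains the strip $b<\operatorname{Re}Z<2b$. By (4.5) it is invariant under $Z\to Z+i(a-kb)$ for every integer $k$, and hence under $Z\to Z\pm i$.

Now apply (4.5) with the integers $k_j=a/b+y_j-y_{j+1}$, and write $\eta_j=iy_j+Z_j/b$. Summing over one period gives, uniformly for bounded $Z_0$,

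$$Z_b=Z_0-h\,(Z_0^2+\ell-it)+o(h),\qquad \ell=b^2(\lambda_*-v_b). \tag{4.7}$$

This is an Euler scheme with step $h$ for the flow (3.2). It converges on every finite time interval on which the solution stays finite, so $\mathcal Z$ is invariant under the flow. The hypothesis says that $\ell>L(t)$, and Proposition 7 gives $-2b\in\mathcal Z$. Thus $\Omega_q$ contains points with $X$ close to $-2$. •

**Proposition 9:** *If $\lambda_*<d$, then $E\notin\Sigma(q)$ for all large $q$ in the sequence.*

Proof. We construct the domain required by Proposition 2.

*The barrier.* In case A put $\chi=0$ and $\mu=0$. In case B put $\chi(Y)=\varphi(b(Y-y_0))/b$, with $\varphi$ from Proposition 6. This function has period $1/b$, and it is odd because $2by_0$ is an integer. Define
$$W=X-\chi(Y),$$
with $W=+\infty$ at $g=0$, and
$$R(X,Y)=\|Y+X\chi'(Y)\|^2-X^2\big(1+\chi'(Y)^2\big)-\mu\chi'(Y).$$
For bounded $X$, the function $R$ is uniformly continuous, Lipschitz in $X$, and of period one in $Y$. By (4.1) in case A, and by (4.2) and (3.3) in case B, we have uniformly in $Y$

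$$\frac1m\sum_{j=0}^{m-1}R\big(\chi(Y),\,Y+js\big)\ \ge\ d-o(1). \tag{4.8}$$

*One step.* Apply any map $f_x$ to a point with $W\ge0$, taking $|Y|\le q/2$. Let $A=2+\max|\chi|$. The identity
$$e^{2h\operatorname{Re}\psi}=(2-e^{-hX})^2+8e^{-hX}\sin^2(hY/2)$$
shows that $\operatorname{Re}\psi$ increases with $|Y|$. Also $\psi(X)$ increases with $X$. There are three possibilities.

If $X\ge A+1$, then $X'\ge\psi(A+1)-3h\ge A$, so $W'\ge2$.

If $|X|\le A+1$ and $hY^2\ge2A+2$, compare with the point where $hY^2=2A+2$. Eq. (4.5) gives $X'\ge X+2A+2-o(1)\ge A$, and again $W'\ge2$.

Otherwise $X$ and $hY^2$ are bounded. The error in (4.5) is then $O(h^{3/2})(1+Y^2)$, so

$$\begin{aligned}X'-X&=h(Y^2-X^2-\lambda_*)+o(h)(1+Y^2),\\ Y'-Y&=s-k-2hXY+o(h)(1+Y^2).\end{aligned} \tag{4.9}$$

In case B the increment of $Y$, modulo $1/b$, is $h(\mu-2XY)+o(h)(1+Y^2)$. This tends to zero uniformly, and $\chi'$ is uniformly continuous. In both cases we obtain

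$$W'-W=h\Big[(Y+X\chi')^2-X^2(1+\chi'^2)-\mu\chi'-\lambda_*\Big]+o(h)(1+Y^2). \tag{4.10}$$

The right side is at least $h(Y^2/2-C)$ for a constant $C$. Hence all three possibilities give

$$W'\ge\min(2,\,W-Ch). \tag{4.11}$$

*A block of $m$ steps.* We claim that there are $\delta\in(0,\frac14)$ and $c>0$ such that, for large $q$ and any $m$ consecutive maps,

$$W_0>\delta\quad\Rightarrow\quad W_m\ge\min(3\delta,\,W_0+chm). \tag{4.12}$$

By (4.11) and $hm\to0$, all $W_j$ in the block are positive. If one of them exceeds $4\delta$, then $W_m\ge3\delta$ for the same reason. Otherwise (4.9) and (4.10) hold at every step. If the mean of $Y_j^2$ over the block is at least $2C+2$, then $W_m-W_0\ge hm$.

In the remaining case $h\sum_j(1+Y_j^2)=O(hm)\to0$. By (4.9), $X_j=X_0+o(1)$, and $Y_j=Y_0+js+o(1)$ modulo one. The errors in (4.10) add up to $o(hm)$, and the bracket in (4.10) is at least $R(X_j,Y_j)-\lambda_*$. Since $|X_0-\chi(Y_0)|\le4\delta$, eq. (4.8) gives
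$$W_m-W_0\ge hm\big(d-\lambda_*-C'\delta-o(1)\big),$$
with $C'$ independent of $\delta$. A small enough $\delta$ proves (4.12).

*Conclusion.* In the $g$-plane, $\mathcal D=\{W>\delta\}$ is a bounded star-shaped domain containing $0$. By (4.12), every $m$-fold composition maps it into a compact subset of itself. By (4.11) and (4.12), $W\ge2\delta$ along every orbit of $0$, and so on all of $G$.

Suppose that $g+\tilde g=E$ with $g,\tilde g\in G$. Then $1/\tilde g=f_1(g)$ belongs to $G$. In particular $\tilde g\neq0$, since $G$ is bounded. From (4.3) and the oddness and periodicity of $\chi$ we get
$$W(1/\tilde g)=-W(\tilde g)+O(h).$$
This contradicts $W\ge2\delta$ on $G$. Proposition 2 now applies. •

**Proof of the Theorem.** We have $0\le d_q\le1/12$. Points with $\lambda<0$ have $|E|>2$ and lie outside $\Sigma(q)$. Points with $\lambda\ge3$ lie in $\sigma(q)$ for large $q$, by Proposition 4. Both sets, and $d_q$, have period one in $s$.

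If (1.5) failed for some $\varepsilon$ and arbitrarily large $q$, there would therefore be a sequence of counterexamples with $0\le s\le1$ and $0\le\lambda\le3$. Along a subsequence, case A or case B holds and the same implication fails. Since $d_q(s)\to d$, this contradicts Proposition 8 or Proposition 9. •

**Proof of the Corollary.** The two cases above show that $d_q(s)\to(1-T(s)^2)/12$ for each fixed $s$. They also show that $\liminf d_q(s_q)\ge(1-T(s)^2)/12$ whenever $s_q\to s$. With the Theorem, this gives iii).

In particular $\sup_s d_q(s)\to1/12$. Since $|E|=2-h^2\lambda+O(h^4)$ for bounded $\lambda$, this gives i).

By the Theorem, the area is $4\pi\int_0^1e^{-h^2d_q(s)}ds+o(h^2)$. By dominated convergence this equals $4\pi(1-h^2/12)+o(h^2)$, which is ii). •

The tips of the first thorns can be checked on periodic chains. The constant chain gives the corner $E=2$, in agreement with $v_1=0$. The chain with period $(1,w)$ gives the midpoint of a side. Its modulus is $2\cos(h/4)=2-h^2/16+O(h^4)$, and $v_2=1/16$. The chain with period $(1,1,w)$ has band edges at the roots of $E^3-(2+w)E=2w^{1/2}$. One root is
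$$E=w^{1/6}\Big(2-\frac{2h^2}{27}+O(h^3)\Big),$$
in agreement with $s=1/3$ and $v_3=2/27$.
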